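# DEPTH-FREE ROLLOUT BOUNDS FOR FINITE CLASSES OF RECURSIVE AGENT TEAMS IN TABULAR AND LINEAR ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed team of delegating agents can need a number of rollouts exponential in depth to collect data for a nested worker. This has motivated training from restored parent states. We show that a trainer who varies the team can learn with no dependence on depth. Let $\Pi$ be a finite class of teams that halt almost surely, and suppose the environment answers each observed query independently from an unknown kernel. With $n$ possible queries, $O\big((n/\epsilon^2+n\log(2n)/\epsilon)\log(2|\Pi|)\big)$ rollouts from the root estimate every team's value to within $\epsilon$. For $\epsilon\le 1/\log n$ and $|\Pi|\ge n^2$, this is worst-case optimal up to a constant, even among trainers that can restore states. With arbitrarily many queries, $O(q^3\log(2|\Pi|)/\epsilon^2)$ rollouts suffice if the kernel lies in a known compact convex family of dimension $q$ on which all teams halt. Neither bound involves depth, branching, or rollout length, even logarithmically. Both yield square-root regret. The bounds count rollouts and do not control tokens or computation.

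## 1 INTRODUCTION

In a recursive agent swarm, any worker can pass part of its task to another worker and resume when the answer returns. Training such a system is hard because ancestors decide how much experience their descendants receive. Anonymous (2026) quantify the difficulty. For a fixed team whose delegation probabilities are at most $\bar p<1$, collecting data at depth $d$ takes $\Omega(\bar p^{-d})$ root groups. Upstream updates that help separately can also starve a worker when combined. Their method, LACA, restores saved parent states and compares a short list of update programs. These results leave a basic question open. *How many rollouts does it take to find the best team, and must that number grow with delegation depth?*

Existing sample complexity theory does not settle this. Flattening the call stack creates exponentially many states. Arguments that share data across stack positions typically pay a power of $\log H$, where $H$ is the rollout length. A call tree with branching factor $b$ can have $H\ge b^d$, so this factor is polynomial in depth. It arises because long rollouts amplify small model errors, and the learner gains precision one doubling at a time.

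We measure progress differently. The trainer keeps a weight on every candidate team and runs teams sampled by weight. It then determines which teams the data can evaluate and doubles the weights of the rest. The main technical step shows that a batch whose size is independent of rollout length evaluates most of the current weight. After $O(\log|\Pi|)$ batches, every team has been evaluated, whatever precision it requires.

Our contributions, for finite classes of halting teams with observed queries and conditionally independent responses, are:

- For finitely many queries, we prove a depth-free rollout bound. At high accuracy and for large classes, we match it with a lower bound that permits controlled entry (Section 4.1).
- For arbitrarily many queries, we prove a depth-free bound when the kernel lies in a known convex family of finite dimension (Section 4.2).
- We derive depth-free regret bounds. For finite harnesses, we also compete with controllers that see the whole stack, at a cost linear in depth (Section 4.3).

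## 2 RELATED WORK

**Recursive agents.** Anonymous (2026) introduce update coverage and controlled entry. Their exponential bound concerns a fixed team and an outcome conditioned on reaching a worker. We vary the team and estimate root values, so the results are consistent. Etessami & Yannakakis (2015) study planning in recursive Markov decision processes (MDPs). Hahn et al. (2022) prove convergence of recursive Q-learning for single-exit and deterministic multi-exit models. Yang et al. (2026) study language models equipped with call and return operations.

**Horizon dependence.** The closest earlier method is that of Wang et al. (2020). Following Kearns et al. (1999) and Fonteneau et al. (2013), they evaluate many policies by assembling trajectories from logged transitions. Their bound is polylogarithmic in $H$, as is the sharper bound of Zhang et al. (2021a). Li et al. (2021) remove $H$ entirely for tabular MDPs, and Zhang et al. (2022) do so with polynomial dependence on the number of states. Applied to a flattened stack, these bounds grow at least exponentially with depth. For linear mixture MDPs, the bounds of Zhang et al. (2021b) and Zhou & Gu (2022) retain logarithms of $H$.

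Those works compete with time-dependent optimal policies, while our main theorems compete with a given finite class. In exchange, we allow arbitrary programs around the unknown kernel. We know of no earlier bound in this setting that is independent of rollout length and polynomial in $\log|\Pi|$ and in $n$ or $q$.

**Proof tools.** Weight doubling comes from Clarkson (1995). Kane et al. (2017) similarly amplify a learner that may abstain. Our convex-family argument uses Hellinger processes (Jacod & Shiryaev, 2003), volumetric spanners (Hazan & Karnin, 2016; Bhaskara et al., 2023), and estimation by tournaments (Birgé, 2006; Lugosi & Mendelson, 2020). Its use of Helly's theorem follows scenario optimization (Calafiore & Campi, 2006). We prove the versions we need.

## 3 PROBLEM SETTING

**Queries, teams, and rollouts.** The environment is an unknown kernel $P(y\mid x)$ from a countable query set $\mathcal X$ to a countable response set $\mathcal Y$. Task draws, tool calls, and verifier calls are all queries. A *team* $\pi$ is a known program comprising a harness and the policies of all its agents. It draws a private seed and issues queries one at a time. The seed and earlier responses determine whether it halts and, if not, its next query. On halting, it outputs a reward $R\in[0,1]$, a known function of the seed and transcript. One execution is a *rollout*, and the team value is $Q(\pi)=\mathbb E[R]$.

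**Assumption 1** (Observed queries and finitely many teams). Given the entire past, the response to query $x$ has law $P(\cdot\mid x)$. The trainer observes all queries and responses. The class $\Pi$ is finite, and every team in it halts almost surely under $P$.

Environment state that affects a response must therefore be part of the query. Rollout length may be unbounded and may have infinite mean.

**Recursion and ownership.** The call stack, private contexts, return messages, and resource caps are internal to the program. An *owner* is a trainable policy, possibly shared by many calls. If owner $i$ has $b_i$ bits of parameters, then $\log_2|\Pi|\le\sum_i b_i$. Each owner is counted once, regardless of how often or how deeply it is called. Adding a new owner at every level increases $\log|\Pi|$ additively.

**Cost and objective.** As in Anonymous (2026), each sampled trajectory costs one unit. Our trainers start every rollout at the root. A trainer with *controlled entry* may also continue from a saved state, at one unit per continuation. A team is $\epsilon$-optimal if its value is at least $\max_{\Pi}Q-\epsilon$. Throughout, $\epsilon,\delta\in(0,1/2]$, and all implied constants are absolute.

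## 4 ROLLOUT COST IN RECURSIVE SYSTEMS

### 4.1 Finitely Many Queries

**Theorem 1** (Depth-free evaluation of every team). *Suppose Assumption 1 holds and $|\mathcal X|=n$. A trainer that runs only teams from $\Pi$ can use*

$$O\!\left(\Big(\frac{n}{\epsilon^2}+\frac{n\log(2n)}{\epsilon}\Big)\log\frac{2|\Pi|}{\delta}\right)$$

*root rollouts to produce estimates satisfying $\max_{\pi\in\Pi}|\widehat Q(\pi)-Q(\pi)|\le\epsilon$ with probability at least $1-\delta$.*

The response set may be infinite. On the success event, a maximizer of $\widehat Q$ is $2\epsilon$-optimal. Any subset and order of later updates that produces a team in $\Pi$ can also be scored without further rollouts.

**Theorem 2** (Lower bound with controlled entry). *Let $n\ge4$, $N\ge1$, and $\epsilon\le1/4$. There is a class of $nN$ teams over $n$ queries with the following property. Suppose a trainer uses at most $K$ rollouts, with or without controlled entry, and returns an $\epsilon$-optimal team with probability at least $3/4$ for every kernel. Then*

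$$K\ge \frac{n\log(1+N/4)}{64\epsilon^2}.$$

The two bounds match when $N\ge n$, $\epsilon\le1/\log n$, and $\delta=1/4$.

A recursive MDP consists of finite components that call one another and return through designated exits. With a known call structure, its queries are pairs of a local state and an action. A *local team* assigns one action to each local state.

**Corollary 1** (Recursive MDPs). *Consider a recursive MDP with known call structure, $S$ local states, and $A$ actions, in which every local team halts almost surely. Then $\widetilde O(S^2A/\epsilon^2)$ root rollouts find an $\epsilon$-optimal local team with probability at least $1-\delta$. The hidden factors are logarithms of $S$, $A$, and $1/\delta$ only.*

*Suppose further that there are no resource caps, each component has one exit, and the reward is one if the root returns and zero if the run aborts. Then this team is $\epsilon$-optimal among all history-dependent controllers.*

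**Result 1: with finitely many queries and teams, depth adds no rollout cost.**

### 4.2 Rich Queries

When queries contain text, the same query may never recur. We then use a parametric model.

**Assumption 2** (Convex environment family). There are a known compact convex set $\Theta\subset\mathbb R^q$, with $q\ge1$, and known kernels $P_\theta$ such that each $P_\theta(y\mid x)$ is affine in $\theta$. The true kernel is $P_{\theta^*}$ for some $\theta^*\in\Theta$. Every team halts almost surely under every $P_\theta$.

This covers linear mixture models $P_\theta(y\mid x)=\langle\phi(x,y),\theta\rangle$. An action cap of any size ensures halting.

**Theorem 3** (Depth-free evaluation with function approximation). *Under Assumptions 1 and 2, a trainer that runs only teams from $\Pi$ can use*

$$O\!\left(\frac{q^3}{\epsilon^2}\log\frac{2|\Pi|}{\delta}\right)$$

*root rollouts to obtain $\max_{\pi\in\Pi}|\widehat Q(\pi)-Q(\pi)|\le\epsilon$ with probability at least $1-\delta$.*

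No feature norm, parameter norm, or smallest response probability enters the bound. We do not claim that the exponent three is optimal.

**Result 2: for convex families, dimension replaces the number of queries.**

### 4.3 Regret and Stack-Aware Control

Both trainers run only the teams they are asked to evaluate. Inferior teams can therefore be discarded without depriving the survivors of data.

**Corollary 2** (Depth-free regret). *Let $\pi_1,\dots,\pi_K$ be the teams run, let $\mathrm{Reg}_K=\sum_{t\le K}(\max_\Pi Q-Q(\pi_t))$, and set $\Lambda=\log(2|\Pi|\log_2(2K)/\delta)$. Under the hypotheses of Theorems 1 and 3, respectively, there are trainers that achieve, with probability at least $1-\delta$,*

$$\mathrm{Reg}_K=O\big(\sqrt{n\Lambda K}+n\Lambda\log(2n)\log(2K)\big)\qquad\text{and}\qquad \mathrm{Reg}_K=O\big(\sqrt{q^3\Lambda K}\big).$$

A controller that sees the entire stack can outperform every local team. The number of such controllers is doubly exponential in depth, but a much smaller class suffices.

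**Assumption 3** (Finite harness). The harness is known and has finitely many configurations and actions, with $\Gamma$ nonterminal configurations. A configuration and action determine a query. Together with the response, they determine the next configuration. Terminal configurations carry rewards in $[0,1]$. Responses are drawn and observed as in Assumption 1, with $|\mathcal X|=n$ and $p=n|\mathcal Y|<\infty$. Every map from configurations to actions halts almost surely from the root under $P$.

**Theorem 4** (Competing with every controller). *Under Assumption 3,*

$$O\!\left(\Big(\frac{n}{\epsilon^2}+\frac{n\log(2n)}{\epsilon}\Big)\Big(p^2\log(2\Gamma)+p\log\frac1\epsilon+\log\frac1\delta\Big)\right)$$

*root rollouts find, with probability at least $1-\delta$, a controller that is $\epsilon$-optimal among all history-dependent controllers.*

If a configuration is a stack of at most $d$ frames with $S$ states each, then $\log\Gamma\le d\log(S+1)$.

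**Result 3: in a finite harness, the stack-aware optimum costs at most linearly many rollouts in depth.**

## 5 COVERAGE-WEIGHTED TEAM SAMPLING

**Evaluation with abstention.** A *window evaluator* receives a distribution $\mu$ on $\Pi$ and runs $B$ teams drawn independently from it. For every $\pi\in\Pi$, it outputs an answer $v(\pi)$ that is either a number or the abstention symbol $\bot$. For every $\mu$, it must satisfy

$$\sum_\pi\mu(\pi)\Pr\{v(\pi)=\bot\}\le\tfrac1{16},\tag{1}$$

$$\Pr\{v(\pi)\ne\bot,\ |v(\pi)-Q(\pi)|>\epsilon\}\le\tfrac1{16}\qquad\text{for every }\pi\in\Pi.\tag{2}$$

Coverage (1) is required only on average. Soundness (2) is required even for teams of negligible weight.

**Algorithm 1: Coverage-weighted team sampling.**

1. Give every team weight one, and set $L=\lceil9\log(2|\Pi|/\delta)\rceil$.
2. In each of $L$ windows, run the evaluator on fresh data with $\mu$ proportional to the weights. Then double the weight of every team that received $\bot$.
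3. Return the median $\widehat Q(\pi)$ of each team's numerical answers, or zero if there are none.

**Lemma 1** (From average to uniform coverage). *With any window evaluator, Algorithm 1 uses $LB$ rollouts and estimates every team to within $\epsilon$ with probability at least $1-\delta$.*

**Replay evaluator.** For $|\mathcal X|=n$, set

$$k=\lceil6\log(144n)\rceil,\quad s=\lceil384n/\epsilon\rceil,\quad m=\lceil16/\epsilon^2\rceil,\quad r=3ks+96nm.$$

First run $ks$ pilot rollouts. For each query $x$, let $u_x$ be the $k$th largest of its $ks$ per-rollout counts. Then run $r$ more rollouts and record their responses to $x$, in order, in a log for $x$.

To evaluate $\pi$, rewind all logs and simulate $\pi$ for $m$ consecutive runs with fresh seeds. Answer each query with the next unread entry of its log. If a run is about to issue $x$ for the $(u_x+1)$th time, *cut* that run and score it zero. Output $\bot$ if a needed entry is missing or more than $\epsilon m/4$ runs are cut. Otherwise, output the mean score.

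**Lemma 2.** *Under Assumption 1 with $|\mathcal X|=n$, the replay evaluator satisfies (1) and (2) with $B=O(n/\epsilon^2+n\log(2n)/\epsilon)$.*

**Tournament evaluator.** Under Assumption 2, a transcript has likelihood $\ell(\theta)=\prod_tP_\theta(y_t\mid x_t)$. Define

$$h_\pi^2(\theta,\theta')=1-\mathbb E_{\pi,\theta}\sqrt{\ell(\theta')/\ell(\theta)},\qquad h^2=\sum_\pi\mu(\pi)h_\pi^2.$$

Here $h_\pi^2$ is the squared Hellinger distance between the two laws of the seed and transcript. It is symmetric and is determined by known objects. Set

$$c_0=36864,\qquad \rho=\frac{\epsilon^2}{32c_0^2q^2},\qquad \rho_1=c_0q\rho.$$

Collect $4q$ blocks of $\lceil9/\rho\rceil$ rollouts, and let $\ell_b$ be the product of the likelihoods in block $b$. Say that $\theta'$ *challenges* $\theta$ if $\ell_b(\theta')\ge\ell_b(\theta)$ in at least $2q$ blocks. Choose $\widehat\theta$ so that all its challengers satisfy $h^2(\widehat\theta,\theta')\le\rho_1$. If no such point exists, choose it arbitrarily.

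Let $\mathcal C=\{\theta\in\Theta:h^2(\widehat\theta,\theta)\le\rho_1\}$. Output the value of $\pi$ under $P_{\widehat\theta}$ if $\sup_{\theta\in\mathcal C}h_\pi^2(\widehat\theta,\theta)\le\epsilon^2/2$. Otherwise, output $\bot$.

**Lemma 3.** *Under Assumptions 1 and 2, the tournament evaluator satisfies (1) and (2) with $B=O(q^3/\epsilon^2)$.*

A standard analysis would cover $\Theta$ at a resolution that shrinks with rollout length. We instead use Helly's theorem to show that an extreme challenger is determined by at most $q$ blocks. The remaining blocks then test it independently.

## 6 CONCLUSION

For a finite class of halting teams in a tabular or convex linear environment, the number of root rollouts needed to find a near-optimal team has a bound independent of depth. Reweighting the teams that cannot yet be evaluated supplies the missing coverage without restoring states.

These guarantees are statistical. Algorithm 1 maintains a weight for every team, and a single rollout can be very long. Hidden persistent environment state also falls outside Assumption 1. Controlled entry may remain valuable for saving tokens, saving computation, or learning in such environments.

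## A THEORY AND PROOFS

### A.1 Proof of Lemma 1

Let $W_t$ be the total weight after window $t$. Condition (1), applied given the past, yields $\mathbb EW_L\le|\Pi|(17/16)^L$. If some team receives $\bot$ at least $L/4$ times, then $W_L\ge2^{L/4}$. By Markov's inequality, this has probability at most

$$|\Pi|\big(\tfrac{17}{16}\,2^{-1/4}\big)^L\le|\Pi|e^{-L/9}\le\delta/2.$$

Let $e(\pi)$ count the windows in which $\pi$ receives a number with error above $\epsilon$. Condition (2) gives $\mathbb E\,2^{e(\pi)}\le(17/16)^L$. Markov's inequality and a union bound show that some team has $e(\pi)\ge L/4$ with probability at most $\delta/2$.

Outside these events, every team receives an accurate number in more than $L/2$ windows. Accurate numbers form a strict majority of its numerical answers, so their median is accurate. ∎

### A.2 Proofs of Lemma 2 and Theorem 1

For a sum $X$ of independent $[0,1]$ variables, we use the Chernoff bounds

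$$\Pr(X\le\lambda/2)\le e^{-\lambda/8}\ \text{ if }\mathbb EX\ge\lambda,\qquad \Pr(X\ge2\lambda)\le e^{-\lambda/3}\ \text{ if }\mathbb EX\le\lambda.$$

Let $N_x$ count the occurrences of $x$ in a fresh rollout of a team drawn from $\mu$. It is finite almost surely.

**The pilot.** Call the pilot *good* if, with its caps held fixed,

$$\Pr(N_x>u_x)\le\frac2s\quad\text{and}\quad\Pr(N_x\ge u_x)\ge\frac1{2s}\qquad\text{for all }x.\tag{3}$$

Fix $x$, and let $a$ be the least nonnegative integer with $\Pr(N_x>a)\le2/s$. Then $\Pr(N_x\ge a)\ge2/s$. The first inequality in (3) fails only if fewer than $k$ pilot counts reach $a$. The expected number that do is at least $2k$, so this has probability at most $e^{-k/4}$.

Let $b$ be the least integer with $\Pr(N_x\ge b)<1/(2s)$. The second inequality fails only if at least $k$ pilot counts reach $b$. The expected number that do is below $k/2$, so this has probability at most $e^{-k/6}$. Thus the pilot is good except with probability $2ne^{-k/6}$.

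**Infinite logs.** Independently of the pilot, draw for each $x$ an independent infinite sequence of i.i.d. responses from $P(\cdot\mid x)$. Let the $r$ main rollouts read successive entries of these sequences. An unread entry is independent of everything read so far, so this produces the correct law of the data. The log for $x$ is a prefix of some length $T_x$.

The *ideal replay* of $\pi$ reads the infinite sequences from their beginnings, with the same seeds and cutting rule as the actual replay. Given the pilot, its $m$ runs are i.i.d. capped rollouts of $\pi$. Let $C_x(\pi)$ be the number of entries it reads for $x$. If $C_x(\pi)\le T_x$ for all $x$, the two replays coincide. Otherwise, the actual replay abstains. The variables $C_x(\pi)$ and $T_x$ may be dependent, so we combine their bounds only by a union bound.

**Coverage.** Fix a good pilot. Queries with $u_x=0$ are never read in replay. For each other query, (3) gives

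$$c_x:=\mathbb E\min(N_x,u_x)\ge u_x/(2s).$$

Apply the Chernoff bound to the $r$ main-batch counts, capped at $u_x$ and divided by $u_x$. Their sum has mean $rc_x/u_x\ge3k/2$. Hence

$$\Pr(T_x<rc_x/2)\le e^{-3k/16}\le e^{-k/6}.$$

A capped run reads at most $\min(N_x,u_x)$ entries for $x$, so $\sum_\pi\mu(\pi)\mathbb EC_x(\pi)\le mc_x$. Markov's inequality gives

$$\sum_\pi\mu(\pi)\Pr\{C_x(\pi)>rc_x/2\text{ for some }x\}\le 2nm/r.$$

By (3), the $\mu$-average probability that a run is cut is at most $2n/s$. The $\mu$-average probability that more than $\epsilon m/4$ runs are cut is therefore at most $8n/(s\epsilon)$. Including the pilot failure, the left side of (1) is at most

$$3ne^{-k/6}+\frac{2nm}{r}+\frac{8n}{s\epsilon}\le\frac1{48}+\frac1{48}+\frac1{48}=\frac1{16}.$$

**Soundness.** Fix any pilot and any team $\pi$. Let $\kappa$ be its cut probability and $Q'$ its expected capped score. Then $|Q'-Q(\pi)|\le\kappa$. Let $\bar R$ and $\bar\kappa$ be the mean score and cut fraction in the ideal replay. By Hoeffding's inequality, both $|\bar R-Q'|$ and $|\bar\kappa-\kappa|$ are at most $3\epsilon/8$, except with probability

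$$4e^{-9m\epsilon^2/32}\le4e^{-9/2}<\tfrac1{16}.$$

Any numerical output equals $\bar R$ and has $\bar\kappa\le\epsilon/4$. Outside the exceptional event, its error is at most $3\epsilon/8+3\epsilon/8+\epsilon/4=\epsilon$. This proves (2).

The cost is $ks+r$, which proves Lemma 2. Lemma 1 then gives Theorem 1. ∎

### A.3 Proof of Theorem 2

Let $\mathcal Y=\{0,1\}^N$. Team $(x,i)$ issues query $x$ once and takes bit $i$ of the response as its reward. Every rollout or restored continuation makes at most one query.

Under $P_0$, all response bits are independent and fair. The kernel $P_{x,i}$ changes only bit $i$ of query $x$, giving it mean $1/2+2\epsilon$. Under this kernel, $(x,i)$ is the only $\epsilon$-optimal team.

Set $j=\lfloor\log(1+N/4)/(16\epsilon^2)\rfloor$, and let $K_x$ count the trainer's queries to $x$. Since $\sum_xK_x\le K$, averaging gives an $x$ with

$$\Pr_0(K_x>j)+\Pr_0(\text{the output uses }x)\le\frac{K}{n(j+1)}+\frac1n.$$

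Let $E$ be the event that $K_x\le j$ and the output does not use $x$. In the infinite-log representation, $E$ depends on the sequence for $x$ only through its first $j$ entries.

Choose $i$ uniformly and use $P_{x,i}$. For fixed $i$, the likelihood ratio of these $j$ entries has mean one and second moment $(1+16\epsilon^2)^j$ under $P_0$. The ratios for different $i$ are independent under $P_0$. The mixture therefore has chi-square divergence

$$\frac{(1+16\epsilon^2)^j-1}{N}\le\frac14$$

from $P_0$ on these entries, and total variation distance at most $1/4$. Under the mixture, the trainer fails on $E$. Hence

$$\frac14\ge\Pr_{\rm mix}(E)\ge1-\frac{K}{n(j+1)}-\frac1n-\frac14.$$

Since $n\ge4$, we obtain $K\ge n(j+1)/4$, which proves the bound. ∎

### A.4 Supporting Lemmas for Convex Families

The first lemma compares whole rollouts with individual queries, with no loss in rollout length.

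**Lemma 4** (Rollout distance). *Fix $\pi$ and $\theta,\theta'\in\Theta$. Let*

$$g(x)=\tfrac12\sum_y\Big(\sqrt{P_\theta(y\mid x)}-\sqrt{P_{\theta'}(y\mid x)}\Big)^2,$$

*and let $D=\sum_tg(x_t)$, summed over a rollout. Then*

$$\tfrac14\,\mathbb E_{\pi,\theta}\min(1,D)\le h_\pi^2(\theta,\theta')\le36\,\mathbb E_{\pi,\theta}\min(1,D).$$

*Proof.* Write $\eta=h_\pi^2(\theta,\theta')$ and $a=\min(1,D)$. Let $\mathcal F_t$ be generated by the seed and the first $t$ responses. Set $g_t=g(x_t)$, with $g_t=0$ after halting. This variable is $\mathcal F_{t-1}$-measurable.

Let $Z_t$ be the square root of the likelihood ratio of $\theta'$ to $\theta$ after $t$ queries, held constant after halting. Then

$$\mathbb E[Z_t\mid\mathcal F_{t-1}]=(1-g_t)Z_{t-1},$$

and $Z_t^2$ is a supermartingale starting at one. Thus $Z_t$ is a uniformly integrable supermartingale. Its final value $Z$ has mean $1-\eta$. Telescoping gives

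$$\eta=\mathbb E\sum_tZ_{t-1}g_t.\tag{4}$$

For every stopping time $\nu$, optional stopping gives $\mathbb EZ_\nu\ge1-\eta$ and $\mathbb EZ_\nu^2\le1$. Consequently,

$$\mathbb E(1-Z_\nu)^2\le2\eta.\tag{5}$$

Since $Z_{t-1}\ge\mathbb E[Z\mid\mathcal F_{t-1}]$, equation (4) implies $\mathbb E[Za]\le\mathbb E[ZD]\le\eta$. The pointwise inequality $a\le2Za+(1-Z)^2$ now gives $\mathbb Ea\le4\eta$.

For the other direction, let $\bar Z=\sup_tZ_t$. Apply (5) at the first time $Z_t$ exceeds $\lambda>1$ to obtain $\Pr(\bar Z>\lambda)\le2\eta/(\lambda-1)^2$. Integration gives $\mathbb E(\bar Z-9)_+\le\eta/4$.

Let $\sigma$ be the first $t$ with $g_1+\dots+g_t>1$. Then $\sigma-1$ is a stopping time. The terms of (4) with $t<\sigma$ contribute at most $\mathbb E[\bar Za]$. By optional stopping, the remaining terms contribute

$$\mathbb E[(Z_{\sigma-1}-Z)\mathbf 1\{\sigma<\infty\}]\le\mathbb E[\bar Za].$$

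Therefore $\eta\le2\mathbb E[\bar Za]\le18\,\mathbb Ea+\eta/2$, which gives the upper bound. ∎

The next lemma moves a supremum over environments inside an average over teams, at a cost linear in dimension.

**Lemma 5** (Enclosing a Hellinger ball). *For every $\theta\in\Theta$ and $\tau>0$, there is an intersection $\mathcal B$ of at most $5^q$ closed halfspaces that contains $\{\theta'\in\Theta:h^2(\theta,\theta')\le\tau\}$ and satisfies*

$$\sum_\pi\mu(\pi)\sup_{\theta'\in\mathcal B\cap\Theta}h_\pi^2(\theta,\theta')\le c_0q\tau.$$

*Proof.* Let $\mathcal S=\{\theta'-\theta:\theta'\in\Theta,\ h^2(\theta,\theta')\le\tau\}$. Let $V$ be its span, of dimension $q'$. If $q'=0$, take $\mathcal B=\{\theta\}$. Otherwise, all matrices below act on $V$.

**Spanning points.** Choose $v_1,\dots,v_{2q}\in\mathcal S$, allowing repetition, so that $G=\sum_iv_iv_i^\top$ has determinant at least half the supremum over such choices. This supremum is positive and finite. Write $\|v\|^2=v^\top G^{-1}v$.

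Since $\sum_i\|v_i\|^2=q'\le q$, some $v_i$ has $\|v_i\|^2\le1/2$. Removing it leaves a positive definite matrix $G'\preceq G$ with $\det G'\ge\frac12\det G$. For every $v\in\mathcal S$,

$$2\det G\ge\det(G'+vv^\top)\ge\tfrac12\det G\,(1+\|v\|^2).$$

Thus $\|v\|\le2$ on $\mathcal S$.

Take a $1/2$-net $\mathcal N$ of the unit sphere of this norm, with $|\mathcal N|\le5^{q'}$, and set

$$\mathcal B=\theta+\{v\in V:z^\top G^{-1}v\le2\text{ for all }z\in\mathcal N\}.$$

This set contains $\theta+\mathcal S$. It is an intersection of at most $5^{q'}+2(q-q')\le5^q$ halfspaces. If $\theta+v\in\mathcal B$, then $\|v\|\le4$. With $\alpha_i=v_i^\top G^{-1}v$, it follows that

$$v=\sum_i\alpha_iv_i,\qquad\sum_i\alpha_i^2=\|v\|^2\le16.\tag{6}$$

**One response.** Fix $\theta'=\theta+v\in\mathcal B\cap\Theta$ and a pair $(x,y)$. Write its probabilities under $\theta$, $\theta'$, and $\theta+v_i$ as $w$, $w+u$, and $w+u_i$. By affinity and (6), $|u|\le4\zeta$, where $\zeta=(\sum_iu_i^2)^{1/2}$.

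Define $\psi(t)=t^2/(w+|t|)$, with $\psi(0)=0$. It is nondecreasing in $|t|$. For $t\ge-w$, the quantity $(\sqrt{w+t}+\sqrt w)^2$ lies between $(w+|t|)/2$ and $4(w+|t|)$. Hence

$$\tfrac14\psi(t)\le(\sqrt{w+t}-\sqrt w)^2\le2\psi(t).$$

Also $\psi(4\zeta)\le16\psi(\zeta)\le16\sum_i\psi(u_i)$, because $\zeta\ge|u_i|$. These inequalities give

$$(\sqrt{w+u}-\sqrt w)^2\le128\sum_i(\sqrt{w+u_i}-\sqrt w)^2.$$

**Whole rollouts.** Sum over responses and over the queries of a rollout. If $D$ and $D_i$ are the sums in Lemma 4 for $\theta'$ and $\theta+v_i$, then $\min(1,D)\le128\sum_i\min(1,D_i)$. Both sides of Lemma 4 now yield

$$h_\pi^2(\theta,\theta')\le36\cdot128\cdot4\sum_{i=1}^{2q}h_\pi^2(\theta,\theta+v_i).$$

The right side does not depend on $\theta'$. Its $\mu$-average is at most $36864\,q\tau$. ∎

### A.5 Proofs of Lemma 3 and Theorem 3

The choices below depend on the data only through finitely many finite transcripts. These form a countable set, so all choices are measurable.

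**Coverage.** Apply Lemma 5 with center $\widehat\theta$ and radius $\rho_1$. For every realization of the data, Markov's inequality bounds the $\mu$-mass of teams receiving $\bot$ by

$$\frac{2c_0q\rho_1}{\epsilon^2}=\frac1{16}.$$

**Challengers of the true parameter.** Let $\mathcal B$ be the enclosure from Lemma 5 with center $\theta^*$ and radius $\rho$. It does not depend on the window's data. We show that, with probability at least $15/16$, it contains every challenger of $\theta^*$.

Define

$$\mathcal K_b=\{\theta\in\Theta:\ell_b(\theta)\ge\ell_b(\theta^*)\}.$$

Almost surely $\ell_b(\theta^*)>0$. Each $\ell_b$ is a finite product of nonnegative affine functions, so it is continuous and log-concave. The sets $\mathcal K_b$ are therefore compact and convex. They are independent, and each contains $\theta^*$. For any fixed $\theta\in\Theta\setminus\mathcal B$, we have $h^2(\theta^*,\theta)>\rho$, and so

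$$\Pr(\theta\in\mathcal K_b)\le\mathbb E\sqrt{\ell_b(\theta)/\ell_b(\theta^*)}\le(1-\rho)^{\lceil9/\rho\rceil}\le e^{-9}.\tag{7}$$

Fix a defining halfspace $\{f\le c\}$ of $\mathcal B$. Order points lexicographically by $(f(\theta),\theta_1,\dots,\theta_q)$. For a set $J$ of blocks, let $\theta^{J}$ be the greatest point of $\Theta\cap\bigcap_{b\in J}\mathcal K_b$. It exists by compactness.

Every set $I$ of blocks has a subset $J$ with $|J|\le q$ and $\theta^J=\theta^I$. To see this, let $U$ be the set of points in $\Theta$ strictly greater than $\theta^I$. This set is convex and is disjoint from $\bigcap_{b\in I}\mathcal K_b$. Helly's theorem gives at most $q+1$ members of $\{U\}\cup\{\mathcal K_b:b\in I\}$ with empty intersection. One of them is $U$, because every $\mathcal K_b$ contains $\theta^*$. The others define $J$.

Suppose a challenger of $\theta^*$ violates $f\le c$. It belongs to $\mathcal K_b$ for all $b$ in some set $I$ of size $2q$, so $f(\theta^I)>c$. For the corresponding $J$, the point $\theta^J$ lies outside $\mathcal B$ and belongs to every $\mathcal K_b$ with $b\in I\setminus J$.

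For fixed $(f,I,J)$, the point $\theta^J$ depends only on the blocks in $J$. Conditioning on those blocks and applying (7) bounds the probability of this event by $e^{-9q}$. There are at most $5^q$ halfspaces and $3^{4q}$ pairs $J\subseteq I$. The total probability is at most

$$(405e^{-9})^q<\tfrac1{16}.$$

**Soundness.** Suppose all challengers of $\theta^*$ lie in $\mathcal B$. By Lemma 5, each has $h^2$-distance at most $\rho_1$ from $\theta^*$. Thus $\theta^*$ meets the evaluator's selection condition, and so does the selected point $\widehat\theta$. Of any two points, at least one challenges the other. It follows that $h^2(\widehat\theta,\theta^*)\le\rho_1$, so $\theta^*\in\mathcal C$.

Whenever the evaluator outputs a number for $\pi$, we then have $h_\pi^2(\widehat\theta,\theta^*)\le\epsilon^2/2$. Rewards lie in $[0,1]$, so the value error is at most the total variation distance. This is at most $\sqrt{2h_\pi^2}\le\epsilon$, which proves (2).

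The cost is $4q\lceil9/\rho\rceil=O(q^3/\epsilon^2)$, which proves Lemma 3. Lemma 1 then gives Theorem 3. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 1.* Apply Theorem 1 with accuracy $\epsilon/2$, $n\le SA$, and $|\Pi|\le A^S$. Etessami & Yannakakis (2015) prove that, in a finite single-exit recursive MDP, some deterministic strategy depending only on the current local state maximizes the termination probability over all strategies. Represent an abort by a sink that never exits. Their termination probability is then our team value, which gives the second claim. ∎

*Proof of Corollary 2.* In phase $j\ge1$, evaluate the surviving teams with accuracy $2^{-j}$ and failure probability $\delta/(2j^2)$. Keep those whose estimates are within $2\cdot2^{-j}$ of the largest. With probability at least $1-\delta$, all phases are accurate. On this event, an optimal team always survives, and each team run in phase $j$ has gap at most $8\cdot2^{-j}$.

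Set $(a,b)=(n,n\log(2n))$ for Theorem 1 and $(a,b)=(q^3,0)$ for Theorem 3. If $K<a\Lambda$, regret is at most $K\le\sqrt{a\Lambda K}$. Otherwise, set $j_0=\lfloor\frac12\log_2(K/(a\Lambda))\rfloor$. Each phase $j\le j_0$ uses $O(\Lambda(a4^j+b2^j))$ rollouts. These phases contribute regret $O(\Lambda(a2^{j_0}+bj_0))$, and all later rollouts contribute $O(K2^{-j_0})$. The sum is $O(\sqrt{a\Lambda K}+b\Lambda\log(2K))$. ∎

### A.7 Proof of Theorem 4

Call a map from configurations to actions a *rule*. In a finite MDP with nonnegative rewards and bounded total reward, some rule is optimal among all history-dependent controllers (Puterman, 1994, Chapter 7). Without knowing $P$, we construct a small class containing an $\epsilon/2$-optimal rule.

**A formula for values.** Fix a halting rule $\pi$. A *forest* $F$ assigns a response of positive probability to each nonterminal configuration reachable under $\pi$, in such a way that the resulting successor map has no cycle. Let $w_P(F)$ be the product of these response probabilities. Let $R(F)$ be the terminal reward reached by following $F$ from the root. The forest formula for absorption probabilities (Freidlin & Wentzell, 1998, Chapter 6, Lemma 3.3) states that

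$$Q_P(\pi)=\frac{\sum_Fw_P(F)R(F)}{\sum_Fw_P(F)}.\tag{8}$$

There are at most $|\mathcal Y|^\Gamma$ forests. Both the set of forests and almost-sure halting depend on $P$ only through its support.

**Classes of kernels.** Set $\gamma=\epsilon/12$ and $J=\lceil\gamma^{-1}\log(|\mathcal Y|^\Gamma/\gamma)\rceil$. Let $\log P$ be the vector of log-probabilities on the support of $P$. Call two kernels equivalent if they have the same support and give the same sign, in $\{-,0,+\}$, to every expression

$$\langle z,\log P\rangle+j\gamma,\qquad z\text{ integral},\quad\|z\|_\infty\le\Gamma,\quad j\in\{0,\dots,J\}.$$

For each support, there are at most $M=(2\Gamma+1)^p(J+1)$ such affine functions, in dimension at most $p$. They have at most $\sum_{i\le p}2^i\binom Mi\le(2M+1)^p$ sign patterns. There are at most $2^p$ supports. The logarithm of the number of classes is therefore

$$O\big(p^2\log(2\Gamma)+p\log(1/\epsilon)\big).\tag{9}$$

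**Equivalent kernels have close values.** Let $P$ and $P'$ be equivalent, and fix a halting rule. Choose a forest $F_0$ maximizing $w_P$. Put

$$w(F)=\frac{w_P(F)}{w_P(F_0)},\qquad w'(F)=\frac{w_{P'}(F)}{w_{P'}(F_0)},\qquad W=\sum_Fw(F)\ge1.$$

For each $F$, the logarithms of these two ratios are $\langle z,\log P\rangle$ and $\langle z,\log P'\rangle$ for the same admissible $z$. The first is nonpositive. By equivalence, either they differ by at most $\gamma$ or both are below $-J\gamma$. Hence

$$\sum_F|w(F)-w'(F)|\le(e^\gamma-1)W+|\mathcal Y|^\Gamma e^{-J\gamma}\le3\gamma W.$$

Equation (8) gives $\sum_Fw'(F)(R(F)-Q_{P'}(\pi))=0$. Consequently,

$$|Q_P(\pi)-Q_{P'}(\pi)|=\frac1W\Big|\sum_F(w(F)-w'(F))(R(F)-Q_{P'}(\pi))\Big|\le3\gamma.$$

**Learning.** From each class on which all rules halt, choose one kernel and one rule optimal for it. Let $\Pi$ consist of these rules. They all halt under the true kernel by Assumption 3. The rule chosen for the true kernel's class is within $6\gamma=\epsilon/2$ of optimal.

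Apply Theorem 1 with accuracy $\epsilon/4$ and maximize the estimates. This loses at most another $\epsilon/2$. Substituting (9) for $\log|\Pi|$ gives the stated bound. ∎
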